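# Strictly Fair Representations from Few Sensitive Labels: An Exact Staircase Law for Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation released for unknown future tasks is fair only if no downstream model can recover the sensitive attribute from it. Often the feature distribution is known, but the attribute is labeled for only $n$ individuals and depends on the features in an unknown way. We determine how much can then be released when the features are standard Gaussian in dimension $d\to\infty$. We require that, with probability tending to one, the representation explain at most a fixed fraction $\epsilon$ of the attribute's variance. For a binary attribute this is the $\chi^2$ measure of independence.

An oracle retains almost all of the feature variance. In contrast, for binary attributes with both group probabilities at least $1/8$, for odd $k$, and for $d^k\ll n\ll d^{k+1}$, the optimal worst-case fraction is exactly $\sin(\pi\epsilon/2)^{1/(k+1)}$. For real attributes under moment bounds, and $n$ strictly between consecutive powers of $\sqrt d$, we find the minimax fraction for every Hermite spectrum of the attribute. It stays below one even if the attribute is independent of the features. These limits are statistical, and our learners are not shown to be efficient. Finally, for binary attributes and any finite feature alphabet, one semidefinite program gives a certificate for any given encoder and, under overlap, a lower bound for all learners.

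## 1 Introduction

Fair learning is commonly posed as the search for a representation $u$ of the features $x$ that solves

$$\min\ \text{Prediction Loss}(u)\quad\text{s.t.}\quad\text{Fairness Loss}(u)\le\epsilon. \tag{1}$$

The objective can usually be estimated from abundant data. The constraint involves a sensitive attribute $e$, for which labels may be few and noisy. Shah et al. (2023) showed that treating such labels as exact can miss the target by a wide margin. For jointly Gaussian data they gave a robust quadratic program with a strict guarantee. They also studied what each further label is worth, and found instances of *free fairness*, where the uncertainty costs nothing. They left guarantees beyond joint Gaussianity open.

Joint Gaussianity says that $e$ depends on $x$ through one linear function. Unlabeled data can support a model for $x$, but they say nothing about this dependence. We therefore let the dependence be arbitrary and ask what $n$ labels are worth.

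For Gaussian features the question has an exact answer. Suppose that $u$ should retain as much of the variance of $x$ as possible, that $e$ is binary, and that $\epsilon=0.01$. As $d\to\infty$, the optimal worst-case values are as follows.

| Knowledge of the attribute | Retained variance |
|---|---|
| $d\ll n\ll d^2$ labels | 12.5% |
| $d^3\ll n\ll d^4$ labels | 35.4% |
| $d^5\ll n\ll d^6$ labels | 50.0% |
| Known joint law | 100% |

Within each range, further labels have no asymptotic worst-case value. The entire loss comes from uncertainty, since the oracle meets the constraint at vanishing cost.

### 1.1 Contributions

1. For Gaussian features and real attributes with moment bounds, we reduce the asymptotic minimax problem to a one-dimensional moment problem, away from the thresholds $n\asymp d^{j/2}$ (Theorem 1). The converse covers all learners and all encoders. The worst-case value steps up at integer powers of $d$, and the value for an independent attribute steps up at powers of $\sqrt d$ (Corollary 1).

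2. For Gaussian features, binary attributes and the $\chi^2$ measure, we find the exact worst-case value on every odd step. We locate the other steps within a factor $\pi/2$ in $\epsilon$ (Theorem 2). The main tool is a version of Borell's inequality for the part of a bounded function that cannot be learned (Proposition 2).

3. For binary attributes, any finite feature alphabet and any loss, we give a robust form of (1). Each encoder that is feasible with constant-factor slack can be certified. Under overlap, no learner beats the program by more than constant factors, provided that $\epsilon$ is at least $1/n$ and at least the failure probability (Theorem 3).

## 2 Related Work

**Fairness with uncertain attributes.** Wang et al. (2020) and Mozannar et al. (2020) treat noisy and privatized group labels. Cotter et al. (2019), Li et al. (2023), and Hou and Zhang (2024) give finite-sample guarantees for classifiers. There, a few acceptance rates must be controlled. A representation must control every function of a high-dimensional output.

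**Guarantees for representations.** Fair representations were developed by Zemel et al. (2013) and Madras et al. (2018). Three kinds of guarantee are relevant here.

*A. Known distributions.* Asoodeh et al. (2016) study estimation-theoretic privacy, including the measure used below. Gordaliza et al. (2019) repair data by optimal transport.

*B. Restricted adversaries.* Belrose et al. (2023) remove everything that a linear predictor can extract.

*C. Restricted encoders.* Jovanović et al. (2023) certify encoders with finitely many outputs.

**Sources of the techniques.** The threshold $d^j$ for learning degree-$j$ polynomials appears in the kernel regression staircase of Ghorbani et al. (2021). Estimating signal strength with square-root sample size appears in Kong and Valiant (2018). Our converses use random alternatives in the manner of Ingster and Suslina (2003). Decomposing a polynomial into nearly Gaussian ones is an idea of De and Servedio (2014), applied to noise stability by De et al. (2017). We prove the version that we need. The factorization and rounding behind Theorem 3 adapt arguments surrounding the little Grothendieck inequality (Pisier, 2012).

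Apart from Shah et al. (2023), the closest work is that of Gitiaux and Rangwala (2021). They tie finite-sample certification to finiteness of the $\chi^2$ mutual information between $x$ and $u$, and they propose Gaussian smoothing. For isotropic smoothing that retains a fraction $\rho$ of the variance, this information is $(1-\rho)^{-d}-1$. Bounds based on it therefore need exponentially many labels. We determine what polynomially many labels allow.

## 3 Problem Formulation

An *encoder* $K$ is a Markov kernel from $x$ to a representation $u$ in a standard Borel space. The kernel is public. Its randomness is private and is drawn once for each individual. Norms and inner products of functions of $x$ are taken in $L^2$ of the feature law. We write

$$\theta(x)=\mathbb E[e\mid x],\qquad Q_K(f)=\operatorname{Var}\big(\mathbb E[f(x)\mid u]\big).$$

The map $\sqrt{Q_K}$ is a seminorm, and $\sqrt{Q_K(f)}\le\|f\|$.

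**Choice of the fairness measure.** Under a joint law $P$, the fairness loss is

$$\Phi_P(K)=\frac{\operatorname{Var}(\mathbb E[e\mid u])}{\operatorname{Var}(e)}=\frac{Q_K(\theta)}{\operatorname{Var}(e)}\in[0,1].$$

This is the $R^2$ of the best predictor of $e$ from $u$. For binary $e$ it equals $\chi^2(p_{e,u}\|p_ep_u)$. For jointly Gaussian variables it is the quadratic constraint of Shah et al. (2023). For general real $e$ it controls squared-error prediction, which is weaker than independence.

### 3.1 Uncertain sensitive attributes

The learner knows the law of the features, and of the target $y$ if there is one. It receives $n$ independent samples with labels $\hat e_i=e_i+\sigma\zeta_i$. The $\zeta_i$ are independent standard normal variables, and $\sigma\ge0$ is a known constant. The learner may randomize, and it returns an encoder $\hat K$.

We consider two classes of attributes, with $M\ge4$ fixed:

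$$\mathcal P_{\rm bin}:\ e\in\{\pm1\},\ \ \tfrac18\le\mathbb P(e=1)\le\tfrac78;\qquad\quad \mathcal P_{\rm real}:\ \operatorname{Var}(e)\ge\tfrac1M,\ \ \mathbb Ee^4\le M.$$

Both restrict only the marginal of $e$, and $\mathcal P_{\rm bin}\subset\mathcal P_{\rm real}$.

**Definition 1 (Strict fairness).** A learner is *$(\epsilon,\delta)$-fair* on $\mathcal P$ if $\mathbb P_P(\Phi_P(\hat K)>\epsilon)\le\delta$ for every $P\in\mathcal P$. A sequence of learners indexed by $d$ is *$\epsilon$-fair* if this holds with $\delta=\delta_d\to0$.

### 3.2 Gaussian setting

Except in Section 4.2, $x\sim\gamma=\mathcal N(0,I_d)$. The objective is the *retention*

$$r(K)=\tfrac1d\,\mathbb E\big|\mathbb E[x\mid u]\big|^2=1-\tfrac1d\,\mathbb E\big|x-\mathbb E[x\mid u]\big|^2.$$

Equivalently, $r(K)$ is the explained variance of a task $y=\langle b,x\rangle$, averaged over unit vectors $b$. Limits are taken as $d\to\infty$ with $\epsilon\in(0,1)$ fixed, and $a\ll b$ means $a/b\to0$.

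Let $H_j$ be the span of the Hermite polynomials of degree $j$, and let $f_j$ be the projection of $f$ on $H_j$. The noise operator is $T_af=\sum_ja^jf_j$ for $a\in[-1,1]$. The *spectrum* of the attribute is

$$w_j(P)=\|\theta_j\|^2/\operatorname{Var}(e),\qquad j\ge1.$$

These weights sum to at most one. Our benchmark is the following result, proved in Appendix A.

**Proposition 1 (Fairness is asymptotically free for the oracle).** For every attribute with finite positive variance, some encoder satisfies $\Phi_P(K)\le\epsilon$ and $r(K)\ge1-3/(d\sqrt\epsilon)$.

## 4 Theoretical Results

A *gain* is a random variable $h\in[-1,1]$, and we write $m_j=\mathbb Eh^j$. Fix an integer $\ell\ge0$ and put $k=\lfloor\ell/2\rfloor$. For nonnegative $w=(w_1,\dots,w_\ell)$ with $w_*:=1-\sum_jw_j\ge0$, define

$$R(w,\epsilon)=\max_h\ m_1^2\quad\text{s.t.}\quad\Lambda(w,h):=\sum_{k<j\le\ell}w_jm_j^2+w_*\sup_{j>\ell}m_j^2\le\epsilon. \tag{2}$$

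The supremum is attained at $j=\ell+1$ or $j=\ell+2$, because an even moment dominates all later moments. So the maximum exists by compactness. Scaling $h$ gives

$$R(w,c\epsilon)\ge c\,R(w,\epsilon),\qquad 0\le c\le1. \tag{3}$$

Hence $R$ is continuous in $\epsilon>0$, uniformly in $w$. Below, $w(P)$ denotes the first $\ell$ weights of the spectrum. See Appendix B for the proof of the next result.

**Theorem 1 (Strictly fair representation $\iff$ moment problem).**

(a) If $n\gg d^{\ell/2}$, some sequence of learners is $\epsilon$-fair on $\mathcal P_{\rm real}$ and satisfies $\mathbb E_P\,r(\hat K)\ge R(w(P),\epsilon)-o(1)$ uniformly over $P\in\mathcal P_{\rm real}$.

(b) Let $n\ll d^{(\ell+1)/2}$. For every sequence that is $\epsilon$-fair on $\mathcal P_{\rm real}$ and every $w$, there are $P_d\in\mathcal P_{\rm real}$ with $w(P_d)\to w$ and $\mathbb E_{P_d}r(\hat K)\le R(w,\epsilon)+o(1)$. For $w=0$, one may take $e$ standard normal and independent of $x$.

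The constraint in (2) sorts the dependence into three categories.

- *Degrees up to $k$ can be learned.* They are erased at vanishing cost.
- *Degrees from $k+1$ to $\ell$ can only be measured.* The learner pays for their actual weight.
- *Higher degrees can be indistinguishable from noise.* The learner pays as if all the remaining variance of $e$ lay in the most harmful one.

To state the consequences, define

$$S_k(\epsilon)=\max\{m_1^2:\ m_j^2\le\epsilon\text{ for all }j>k\}.$$

Let $\mathrm{Worst}(\mathcal P)$ be the supremum of $\limsup_d\inf_{P\in\mathcal P}\mathbb E_P\,r(\hat K)$ over sequences that are $\epsilon$-fair on $\mathcal P$. Define $\mathrm{Indep}(\mathcal P)$ in the same way, but evaluate retention only when $e$ is independent of $x$. There $e$ is standard normal for $\mathcal P_{\rm real}$ and a fair coin for $\mathcal P_{\rm bin}$. The next result is proved in Appendix C.

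**Corollary 1 (Two staircases).** For all integers $k,\ell\ge0$,

$$\mathrm{Worst}(\mathcal P_{\rm real})=S_k(\epsilon)\quad\text{if }d^k\ll n\ll d^{k+1},$$

$$\mathrm{Indep}(\mathcal P_{\rm real})=S_\ell(\epsilon)\quad\text{if }d^{\ell/2}\ll n\ll d^{(\ell+1)/2}.$$

If $k=0$ or $k$ is odd, then $S_k(\epsilon)=\epsilon^{1/(k+1)}$. If $k\ge2$ is even, then $\frac19\epsilon^{1/(k+2)}\le S_k(\epsilon)\le\epsilon^{1/(k+2)}$.

Thus polynomially many labels never give free fairness on $\mathcal P_{\rm real}$, even when every encoder is in fact perfectly fair.

The even steps show a second effect. A constant gain corresponds to ordinary Gaussian noise and attains only $\epsilon^{1/(k+1)}$. For even $k\ge2$, this falls short by an unbounded factor as $\epsilon\to0$. A gain that is occasionally negative can cancel an entire odd degree without learning it.

### 4.1 Binary attributes

For binary attributes, $\Phi_P$ is the $\chi^2$ measure of independence. The following result is proved in Appendix E.

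**Theorem 2 (Exact law under the $\chi^2$ measure).** If $k$ is odd and $d^k\ll n\ll d^{k+1}$, then

$$\mathrm{Worst}(\mathcal P_{\rm bin})=\sin(\pi\epsilon/2)^{1/(k+1)}.$$

For every $k\ge0$ and $n$ in that range, $S_k(\epsilon)\le\mathrm{Worst}(\mathcal P_{\rm bin})\le S_k(\pi\epsilon/2)$. If $d^{\ell/2}\ll n\ll d^{(\ell+1)/2}$, then $S_\ell(\epsilon)\le\mathrm{Indep}(\mathcal P_{\rm bin})\le S_\ell(\pi\epsilon/2)$.

To obtain the exact constant, the learner erases a nonlinear function of low-degree polynomials. What remains obeys Borell's inequality with $\rho^{k+1}$ in place of $\rho$. See Appendix D for a proof.

**Proposition 2 (Borell's inequality beyond degree $k$).** Fix $k\ge0$, $\rho\in(0,1)$, and a sequence $a_d\gg d^k$. There are finite sets $\mathcal G_d$ of functions $\mathbb R^d\to[-1,1]$, with $\log|\mathcal G_d|\le a_d$ for large $d$, such that

$$\min_{p\in\mathcal G_d}\big\|T_{\sqrt\rho}(\theta-p)\big\|^2\le\frac2\pi\arcsin(\rho^{k+1})\,\big(1-(\mathbb E\theta)^2\big)+o(1)$$

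uniformly over measurable $\theta:\mathbb R^d\to[-1,1]$.

### 4.2 Arbitrary feature distributions

Now let $x$ have any law on a finite alphabet, and let $\sigma=0$. Fix a nonnegative loss $L$ for which some constant prediction has finite risk. Let $\Delta(K)\ge0$ be the excess of $\mathbb E\inf_a\mathbb E[L(y,a)\mid u]$ over its value at $u=x$.

For a kernel $C$, write $\|C\|^2=\mathbb E\,C(x,x'')^2$, where $x''$ is an independent copy of $x$. Extend $Q_K$ linearly to positive semidefinite kernels by $Q_K(\sum_bf_b\otimes f_b)=\sum_bQ_K(f_b)$. The *uncertainty penalty* is the value of a semidefinite program:

$$U_n(K)=\max\big\{Q_K(C):\ C\succeq0,\ \ C(x,x)\le1\text{ for all }x,\ \ \|C\|\le1/n\big\}. \tag{4}$$

It can be computed without sensitive labels. The next theorem, proved in Appendix F, identifies $\Phi_P+U_n$ as the robust form of the fairness loss.

**Theorem 3 (Robust program for any finite alphabet).** Let $n\ge2$ and $\delta\in(0,1)$.

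(a) For each encoder $K$, some learner with $n\lceil8\log(1/\delta)\rceil$ labels is $(\epsilon,\delta)$-fair on $\mathcal P_{\rm bin}$ and returns $K$ with probability at least $1-\delta$ whenever $\Phi_P(K)+U_n(K)\le\epsilon/500$.

(b) Let the binary attribute law $P^\circ$ satisfy the overlap condition $\frac14\le P^\circ(e=1\mid x,y)\le\frac34$. Every learner with $n$ labels that is $(\epsilon,\delta)$-fair on $\mathcal P_{\rm bin}$ satisfies

$$\mathbb E_{P^\circ}\Delta(\hat K)\ge\tfrac34\inf\big\{\Delta(K):\ \Phi_{P^\circ}(K)+U_n(K)\le150(\epsilon+\delta+1/n)\big\}.$$

No constant depends on the alphabet or the distribution. Part (a) certifies a given encoder and does not search for one. To test for free fairness no labeled search is needed, since one can minimize $\Delta$ subject to a bound on $U_n$ alone.

For example, let $K$ reveal one of $B\ge2$ equally likely cells, and put $a=\min(1,\sqrt B/n)$. The diagonal constraint and Cauchy–Schwarz give $U_n(K)\le a$. The kernel $a\mathbf 1\{\text{same cell}\}$ gives $U_n(K)\ge a/2$. So for $1/n\le\epsilon<1/2$, the constraint $U_n\le\epsilon$ admits such quantizers up to $2\log_2(n\epsilon)+O(1)$ bits.

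## 5 Blur-and-Erase: An Asymptotically Optimal Encoder

Both Gaussian achievability results use the same encoder. They differ in how its inputs are learned.

**Algorithm 1 (Blur-and-Erase).** The inputs are the law of a gain $h$, a function $p\in L^2(\gamma)$, and a level $\eta>0$.

1. Put $g=\sum_{j\ge1}m_jp_j$. If $g\ne0$, let $\omega$ be an optimal quadratic-cost coupling of the probability measures proportional to $g_+\gamma$ and $g_-\gamma$.
2. *Blur.* Given $x$, privately draw $h$ and $z\sim\gamma$, and set $v=hx+\sqrt{1-h^2}\,z$.
3. *Erase.* With probability $\min(1,|g(v)|/\eta)$, complete $v$ to a pair $(a,b)$ using the conditional law of $\omega$, and release $u=(a,b)$. Here $a=v$ if $g(v)>0$, and $b=v$ if $g(v)<0$. Otherwise release $u=(v,v)$.

The observer of a pair does not learn which member was $v$, and the two values of $g$ nearly cancel. The members are close on average, because Gaussian transport costs do not grow with dimension. The coupling can be chosen measurably in $g$ (Villani, 2009, Corollary 5.22).

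**Lemma 1 (Guarantee for Blur-and-Erase).** The resulting encoder satisfies

$$\sqrt{Q_K(\theta)}\le\eta+\Big(\sum_{j\ge1}m_j^2\|\theta_j-p_j\|^2\Big)^{1/2},\qquad r(K)\ge m_1^2\Big(1-\frac{3\|p\|}{\eta d}\Big).$$

## 6 Future Work

First, our learners use high-dimensional transport and, for Theorem 2, a search over a large net. We do not know whether efficient learners reach the same limits, and we report no experiments.

Second, we do not determine the transition curves at the edges of the steps. For binary attributes, the exact values on even steps and under independence remain open within the factor $\pi/2$.

Third, the exact laws require Gaussian features. For general features, Theorem 3 describes certification but leaves open the additional cost of finding the encoder. The separation criterion is also untreated.

# Appendix

We use two standard Gaussian facts throughout (O'Donnell, 2014). *Mehler's formula:* if $x$ and $v$ are jointly Gaussian standard vectors with cross-covariance $aI$, then $\mathbb E[f(x)\mid v]=T_af(v)$. *Hypercontractivity:* a polynomial of degree $j$ satisfies $\|f\|_{L^q}\le(q-1)^{j/2}\|f\|$ for $q\ge2$.

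## A Proof of Lemma 1 and Proposition 1

**The erasure step.** Given any value of $h$, the vector $v$ has law $\gamma$. So $v\sim\gamma$, and $v$ is independent of $h$. We first show

$$\big|\mathbb E[g(v)\mid u]\big|\le\eta,\qquad\mathbb E\big|v-\mathbb E[v\mid u]\big|^2\le3\|g\|/\eta. \tag{5}$$

The case $g=0$ is trivial. Scaling $g$ and $\eta$ together, assume $\|g\|=1$. Put $\mu=\mathbb Eg_+=\mathbb Eg_-$.

An output $(v,v)$ occurs only when $|g(v)|<\eta$. For a pair $(a,b)$ from $\omega$, set

$$\alpha=1/\max(g(a),\eta),\qquad\beta=1/\max(|g(b)|,\eta).$$

The event that this pair is released with $v=a$ has measure $\mu\alpha\,\omega(da,db)$. With $v=b$ it has measure $\mu\beta\,\omega(da,db)$. Therefore

$$\mathbb E[g(v)\mid u=(a,b)]=\frac{\alpha g(a)-\beta|g(b)|}{\alpha+\beta}.$$

The numerator vanishes if both $g(a)$ and $|g(b)|$ are at least $\eta$. Otherwise it lies in $[-1,1]$ and the denominator is at least $1/\eta$. This proves the first part of (5).

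The expected conditional variance of $v$ is

$$\mu\int\frac{\alpha\beta}{\alpha+\beta}|a-b|^2\,d\omega\le\frac{\mu}{2\eta}\int|a-b|^2\,d\omega.$$

By Jensen's inequality, each marginal $\nu=g_\pm\gamma/\mu$ has $\mathrm{KL}(\nu\|\gamma)\le\log(\mathbb Eg_\pm^2/\mu^2)\le2\log(1/\mu)$. Talagrand (1996) proved $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$. So the last integral is at most $16\log(1/\mu)$. Since $8\mu\log(1/\mu)\le3$, the second part of (5) follows.

**The blurring step.** By Mehler's formula and the independence of $h$ and $v$,

$$\mathbb E[\theta(x)\mid v]-\mathbb E\theta=g(v)+\sum_{j\ge1}m_j(\theta_j-p_j)(v),\qquad\mathbb E[x\mid v]=m_1v.$$

Condition on $u$, and apply (5) with $\|g\|\le\|p\|$. This proves Lemma 1.

For Proposition 1, take $h=1$, $p=\theta-\mathbb E\theta$, and $\eta=\sqrt{\epsilon\operatorname{Var}(e)}$. ∎

## B Proof of Theorem 1: Strictly fair representation $\iff$ moment problem

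### B.1 Achievability

Constants in this subsection depend only on $\ell$, $M$ and $\sigma$. Let $Z_j(x,x'')=\sum_aF_a(x)F_a(x'')$ for an orthonormal basis $(F_a)$ of $H_j$. The basis has at most $d^j$ elements. Define

$$p=\sum_{j=1}^k\frac1n\sum_i\hat e_iZ_j(x_i,\cdot),\qquad\hat b_j=\frac1{n(n-1)}\sum_{i\ne i'}\hat e_i\hat e_{i'}Z_j(x_i,x_{i'}).$$

These are unbiased for $\theta_1+\dots+\theta_k$ and $\|\theta_j\|^2$, respectively.

Cauchy–Schwarz and hypercontractivity give $\mathbb E[\hat e^2F_a^2]=O(1)$. Hence $p$ has mean squared error $O(d^k/n)=o(1)$. The same inequalities, with the variance formula for a U-statistic, give for $j\le\ell$

$$\operatorname{Var}(\hat b_j)\le\frac4n\mathbb E[\hat e^2\theta_j^2]+\frac{2\,\mathbb E[\hat e_1^2\hat e_2^2Z_j(x_1,x_2)^2]}{n(n-1)}=O\Big(\frac1n+\frac{d^j}{n^2}\Big)=o(1).$$

The sample variance of $\hat e$, minus $\sigma^2$, is uniformly consistent for $\operatorname{Var}(e)\ge1/M$. Divide the $\hat b_j$ by this estimate, and round to an increasingly fine finite grid of admissible spectra. This gives $\hat w$ and a deterministic sequence $\eta\to0$, with $\eta\ge d^{-1/2}$, such that

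$$\|\hat w-w(P)\|_1\le\eta,\qquad\|p-(\theta_1+\dots+\theta_k)\|\le\eta$$

with probability $1-o(1)$, uniformly in $P$. We work on this event.

Run Algorithm 1 with $p$, $\eta$, and a gain that attains $R(\hat w,\epsilon-\sqrt\eta)$. The function $\Lambda(\cdot,h)$ is 1-Lipschitz for $\|\cdot\|_1$. Also $\sum_{j>\ell}w_j(P)\le1-\sum_{j\le\ell}w_j(P)$. Lemma 1 therefore gives, for large $d$,

$$\sqrt{\Phi_P(\hat K)}\le2\eta\sqrt M+\sqrt{\Lambda(w(P),h)}\le2\eta\sqrt M+\sqrt{\epsilon-\sqrt\eta+\eta}\le\sqrt\epsilon.$$

It also gives $r(\hat K)\ge R(w(P),\epsilon-\sqrt\eta-\eta)-O(d^{-1/2})$. Now (3) proves (a).

### B.2 From encoders to gains

**Lemma 2.** Let $s$ be a random vector in a Euclidean unit ball, and let $u$ be any random variable. Let $s'$ be a conditionally independent copy of $s$ given $u$, and put $t=\langle s,s'\rangle$. Then some gain satisfies $m_1^2=\mathbb Et$ and $m_j^2\le\mathbb Et^j$ for all $j\ge1$.

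*Proof.* We have $\mathbb Et^j=\mathbb E|\mathbb E[s^{\otimes j}\mid u]|^2$. Put $b=\mathbb E[s\mid u]$ and $\beta=(\mathbb E|b|^2)^{1/2}=(\mathbb Et)^{1/2}$. If $\beta=0$, take $h=0$. Otherwise define the law of $h$ by

$$\mathbb E\varphi(h)=\mathbb E\Big[\frac{|b|}\beta\,\varphi\Big(\frac{\langle s,b\rangle}{|b|}\Big)\Big]+\Big(1-\frac{\mathbb E|b|}\beta\Big)\varphi(0),$$

where the integrand is zero when $b=0$. Then $m_1=\beta$. By Cauchy–Schwarz,

$$|m_j|\le\beta^{-1}\,\mathbb E\big[\,|b|\,|\mathbb E[s^{\otimes j}\mid u]|\,\big]\le(\mathbb Et^j)^{1/2}.\qquad∎$$

For an encoder $K$, let $x'$ be a conditionally independent copy of $x$ given $u$. Let $t$ be the cosine of the angle between $x$ and $x'$, and put $\tau_j(K)=\mathbb Et^j\in[0,1]$. The vectors $x/|x|$ and $x/\sqrt d$ are within $\sqrt{2/d}$ in $L^2$. Hence, uniformly in $K$,

$$r(K)=\tau_1(K)+O(d^{-1/2}). \tag{6}$$

For a random encoder, apply Lemma 2 to $s=x/|x|$, with the learner's data and coins included in $u$. This gives a gain with

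$$m_1^2=\mathbb E\tau_1(\hat K),\qquad m_j^2\le\mathbb E\tau_j(\hat K)\quad\text{for all }j\ge1. \tag{7}$$

### B.3 Random attributes

For $j\ge1$, let $Y_{j,1},\dots,Y_{j,N_j}$ be an orthonormal basis of the spherical harmonics of degree $j$. Here $N_j\asymp d^j$. With independent standard normal coefficients $g_{j,a}$, define

$$G_j(x)=N_j^{-1/2}\sum_ag_{j,a}Y_{j,a}(x/|x|).$$

Its covariance kernel $C_j$ has $\|C_j\|^2=1/N_j$. By the addition and Laplace formulas (Atkinson and Han, 2012), its value at two points with cosine $t$ is

$$\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,V\big)^j,$$

where $V$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Thus $C_j(x,x)=1$, and $C_j=t^j+o(1)$ uniformly. Since $G_j$ has population mean zero,

$$\mathbb E\,Q_K(G_j)=\mathbb E\,C_j(x,x')=\tau_j(K)+o(1) \tag{8}$$

uniformly over fixed encoders $K$. Below, $\xi$ is standard normal noise, drawn afresh for each individual.

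**Lemma 3.**

(i) Let $e=a_0\xi+\sum_ja_jG_j(x)$ be a fixed finite sum with $\sum_{j\ge0}a_j^2=1$. If $\mathbb E\varphi(\xi)^2<\infty$, the population mean of $\varphi(e)$ tends to $\mathbb E\varphi(\xi)$ in $L^2$ over the draw of the $G_j$. Also $w_j\to a_j^2$ in probability for each $j\ge1$.

(ii) If $n^2\ll d^j$, the laws of $(x_i,G_j(x_i))_{i\le n}$ and $(x_i,\xi_i)_{i\le n}$ are within $o(1)$ in total variation.

(iii) There is a copy $\tilde G_j$ of $G_j$, independent of $(x_i,G_j(x_i))_{i\le n}$, with $\mathbb E\|G_j-\tilde G_j\|^2\le2n/N_j$.

*Proof.* (i) Given the features of two independent individuals, their attributes are jointly Gaussian with unit variances and correlation $c=\sum_{j\ge1}a_j^2C_j(x,x'')$. By Mehler's formula, the population mean has variance at most $\operatorname{Var}(\varphi(\xi))\,\mathbb E|c|\to0$. In particular $\operatorname{Var}(e)\to1$.

The polynomial $(|x|/\sqrt d)^jG_j$ is homogeneous and harmonic, so it lies in $H_j$. Since $|x|$ and $x/|x|$ are independent, it is within $o(1)\|G_j\|$ of $G_j$. Finally $\|G_j\|\to1$ in probability, which gives the spectrum.

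(ii) Given the $x_i$, the values have law $\mathcal N(0,I+\Gamma)$, with $\mathbb E\|\Gamma\|_F^2\le n^2/N_j\to0$. If $\Gamma\succeq-\frac12I$ has eigenvalues $\lambda_i$, then

$$\mathrm{KL}\big(\mathcal N(0,I+\Gamma)\,\|\,\mathcal N(0,I)\big)=\tfrac12\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\le\tfrac12\|\Gamma\|_F^2. \tag{9}$$

Apply Pinsker's inequality on the event $\|\Gamma\|_F\le\frac12$, whose probability tends to one.

(iii) Given the $x_i$, the values depend only on the projection of $(g_{j,a})_a$ onto a subspace of dimension at most $n$. Replace that projection by an independent copy. ∎

### B.4 The converse

Consider three random attribute models, indexed by $J\in\{0,\ell+1,\ell+2\}$:

$$e=\sum_{j\le\ell}\sqrt{w_j}\,G_j(x)+\sqrt{w_*}\cdot\begin{cases}\xi,&J=0,\\G_J(x),&J\ne0.\end{cases}$$

Write $\mathbb E_J$ for expectation over the model, the data and the learner. By Lemma 3(i), each model lies in $\mathcal P_{\rm real}$ with probability $1-o(1)$, and $\operatorname{Var}(e)\to1$ in $L^1$. Fairness and $\Phi\le1$ then give

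$$\mathbb E_JQ_{\hat K}(\theta)\le\epsilon+o(1).$$

Let $J\ne0$. We have $n\ll d^{k+1}$. So replacing each $G_j$ with $j>k$ by $\tilde G_j$ changes $\theta$ by $o(1)$ in mean square. The $\tilde G_j$ are centered, mutually independent, and independent of $(\hat K,G_1,\dots,G_k)$. All cross terms involving them vanish in expectation, and (8) yields

$$\sum_{k<j\le\ell}w_j\,\mathbb E_J\tau_j(\hat K)+w_*\,\mathbb E_J\tau_J(\hat K)\le\epsilon+o(1).$$

Since $n^2\ll d^{\ell+1}$, Lemma 3(ii) lets us replace $\mathbb E_J$ by $\mathbb E_0$, for both values of $J$.

Apply (7) under model $0$. The resulting gain has $\Lambda(w,h)\le\epsilon+o(1)$. By (6) and (3),

$$\mathbb E_0\,r(\hat K)\le R(w,\epsilon)+o(1).$$

With probability $1-o(1)$, model $0$ is admissible and has spectrum $w+o(1)$. Some such realization $P_d$ satisfies the same bound up to $o(1)$. If $w=0$, the model is simply $e=\xi$. ∎

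## C Proof of Corollary 1: Two staircases

The value of $\mathrm{Indep}$ is Theorem 1 at $w=0$. Theorem 1(a) with $\ell=2k$ gives $\mathrm{Worst}\ge S_k(\epsilon)$, since $\Lambda(w,h)\le\sup_{j>k}m_j^2$.

For the reverse bound, we claim that if $\epsilon'>0$ and $S_k(\epsilon')<r\le1$, then some $\lambda\in[0,1]$ satisfies

$$\lambda m_{k+1}^2+(1-\lambda)m_{k+2}^2\le\epsilon'\ \Longrightarrow\ m_1^2<r\qquad\text{for every gain.} \tag{10}$$

Consider the pairs $(c_1,c_2)$ for which some gain has $m_1^2\ge r$, $m_{k+1}^2\le c_1$ and $m_{k+2}^2\le c_2$. This set is nonempty, closed, and closed under increasing either coordinate. It is convex: apply Lemma 2 with $s$ a mixture of two gains and $u$ the mixture index. It excludes $(\epsilon',\epsilon')$. A strictly separating line has a nonnegative normal, which proves (10).

Use Theorem 1(b) with $\ell=2k+1$ and $\epsilon'=\epsilon$. Put weights $\lambda$ and $1-\lambda$ on degrees $k+1$ and $k+2$. For $k=0$, the second weight is $w_*$. This gives $\mathrm{Worst}\le r$, and we let $r\downarrow S_k(\epsilon)$.

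It remains to evaluate $S_k$. The constant gain $\epsilon^{1/(2k+2)}$ is feasible. For $k=0$ it is plainly optimal. For odd $k$ it is optimal because $|m_1|^{k+1}\le m_{k+1}$. For even $k$, the same inequality at degree $k+2$ gives the upper bound.

For the lower bound at even $k\ge2$, put $c=\epsilon^{1/(2k+4)}$. Let $h=-c$ with probability $1/(2^{k+1}+1)$, and let $h=c/2$ otherwise. Then $m_{k+1}=0$, all later moments have absolute value at most $\sqrt\epsilon$, and $m_1\ge c/3$. ∎

## D Proof of Proposition 2: Borell's inequality beyond degree $k$

**The class.** Fix a countable family of Lipschitz functions $\varphi_i:\mathbb R^{q_i}\to[-1,1]$. Choose it so that, in each dimension $q\ge0$, it is dense in Gaussian $L^2$ among $[-1,1]$-valued functions.

For an integer $I$, consider all functions $\varphi_i(F_1,\dots,F_{q_i})$ with $i\le I$, where the $F_a$ are polynomials of degree at most $k$ and norm at most one. These polynomials form a ball of dimension at most $(d+1)^k$. So the functions have a $(1/I)$-net whose logarithmic size is at most $c_I(d+1)^k$. Let $\mathcal G_d$ be this net, with $I=I(d)\to\infty$ slowly enough.

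Suppose that the asserted inequality fails by a fixed margin for functions $\theta=\theta^{(d)}$ along an infinite set of dimensions. Fix a free ultrafilter on that set, and fix $\eta\in(0,1)$.

**Decomposing polynomials.** Let $\mathbb H_j$ be the Hilbert ultraproduct of the spaces $H_j$. Its elements are norm-bounded sequences, modulo null sequences, and its inner product is the limit along the ultrafilter.

For $j\ge1$, call $Z\in\mathbb H_j$ *primitive* if it is orthogonal to the degree-$j$ part of every product $AB$ with $A\in\mathbb H_a$, $B\in\mathbb H_{j-a}$ and $0<a<j$.

We claim that every bounded sequence of polynomials of degree at most $D$ is approximated arbitrarily well, in the limiting norm, by sequences $F(Z^1,\dots,Z^q)$. Here $F$ is a fixed polynomial, the $Z^a$ are primitive, and the composition has degree at most $D$ in $x$.

Use induction on $D$, the case $D=0$ being clear. By orthogonal projection in $\mathbb H_D$, the sequence is the sum of a primitive element, finitely many products $AB$ as above, a bounded sequence of lower degree, and an arbitrarily small error. Approximate each $A$, each $B$ and the lower-degree term by induction. Their degrees do not increase, so hypercontractivity turns these into $L^4$ approximations. The products are then approximated in $L^2$, which proves the claim.

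Apply the claim to a truncation of $T_\rho\theta$, whose tail beyond degree $D$ has norm at most $\rho^D$. We obtain primitives $Z=(Z^1,\dots,Z^q)$ with

$$\lim\|T_\rho\theta-F(Z)\|\le2\eta. \tag{11}$$

After a change of basis within each degree, we may take the $Z^a$ to be orthonormal in the limit and of norm one for each $d$.

**The primitives are asymptotically Gaussian.** Represent a primitive of degree $j$ by its symmetric coefficient tensor $f$. Its inner product with $AB$ is a constant multiple of $\langle f,\alpha\otimes\beta\rangle$, where $\alpha$ and $\beta$ are the tensors of $A$ and $B$. Choose the maximizing unit pair for each $d$. This shows that every nontrivial matrix flattening $W$ of $f$ has operator norm tending to zero. Hence every contraction $WW^\top$ tends to zero in Frobenius norm.

Pass to an ordinary subsequence on which these finitely many limits and (11) hold. We use the theorems of Nualart–Peccati and Peccati–Tudor (Nourdin and Peccati, 2012, Theorems 5.2.7 and 6.2.3). They state that a finite vector of elements of fixed Hermite spaces converges in law to a Gaussian vector if its covariance converges and all nontrivial self-contractions vanish.

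Let $\mathbf T_a$ be the noise operator on $\mathbb R^q$ that has correlation $a^j$ in each coordinate belonging to a primitive of degree $j$. Apply the theorems to $Z$ evaluated at two $a$-correlated copies of $x$. For bounded continuous $\phi$ and $\psi$, this gives

$$\langle\phi(Z),T_a[\psi(Z)]\rangle\to\langle\phi,\mathbf T_a\psi\rangle. \tag{12}$$

Expand the squared norm below and use (12) at $a=\rho^2,\rho,1$. Since $\mathbf T_\rho^2=\mathbf T_{\rho^2}$, we obtain

$$\|T_\rho[\psi(Z)]-(\mathbf T_\rho\psi)(Z)\|\to0. \tag{13}$$

**Replacing $\theta$ by a function of the primitives.** Along a further subsequence, $(\theta,Z)$ converges in law to $(\Theta,N)$, where $N$ is standard Gaussian and $|\Theta|\le1$. Choose a Lipschitz $\psi:\mathbb R^q\to[-1,1]$ within $\eta$ in $L^2$ of $\mathbb E[\Theta\mid N]$. Put $s=\theta-\psi(Z)$.

If $\phi$ is bounded and continuous, or a polynomial, then

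$$\lim|\langle s,\phi(Z)\rangle|\le\eta\|\phi\|.$$

For polynomials, hypercontractivity supplies the uniform integrability. Take $\phi=F$ and use (11), noting that $\|s\|\le2$ and $\|F\|\le3$. Then take $\phi=\mathbf T_\rho\psi$ and use (13). Together these give

$$\limsup\|T_{\sqrt\rho}s\|^2=\limsup\big\langle s,\ T_\rho\theta-T_\rho[\psi(Z)]\big\rangle\le8\eta. \tag{14}$$

**Applying Borell's inequality.** Borell (1985) proved that, for $a\in[0,1]$, the function $\operatorname{sign}(x_1-c)$ maximizes $\langle f,T_af\rangle$ among $[-1,1]$-valued functions with its mean. For this function,

$$\langle f,T_af\rangle-(\mathbb Ef)^2=\frac2\pi\int_0^a\frac{\exp(-c^2/(1+b))}{\sqrt{1-b^2}}\,db.$$

At $a=1$ the left side is $1-(\mathbb Ef)^2$, and the exponential is nondecreasing in $b$. Hence every $[-1,1]$-valued $f$ satisfies

$$\langle f,T_af\rangle-(\mathbb Ef)^2\le\tfrac2\pi\arcsin(a)\big(1-(\mathbb Ef)^2\big). \tag{15}$$

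Split $N=(N_{\rm lo},N_{\rm hi})$ according to whether the degree is at most $k$. Put $\varphi(N_{\rm lo})=\mathbb E[\psi(N)\mid N_{\rm lo}]$. Comparing Hermite eigenvalues shows that $\mathbf T_\rho\preceq I\otimes T_{\rho^{k+1}}$. Apply (15) for each value of $N_{\rm lo}$, and then Jensen's inequality:

$$\langle\psi-\varphi,\mathbf T_\rho(\psi-\varphi)\rangle\le\tfrac2\pi\arcsin(\rho^{k+1})\big(1-(\mathbb E\psi)^2\big).$$

By (12), the left side is the limit of $\|T_{\sqrt\rho}[\psi(Z)-\varphi(Z_{\rm lo})]\|^2$. Also $|\mathbb E\psi-\lim\mathbb E\theta|\le\eta$.

The distance from $\varphi(Z_{\rm lo})$ to $\mathcal G_d$ tends to zero, by density of the $\varphi_i$ and convergence in law. With (14), the asserted inequality therefore holds along our subsequence up to $O(\sqrt\eta)$. This is a contradiction for small $\eta$. ∎

## E Proof of Theorem 2: Exact law under the $\chi^2$ measure

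**Achievability.** The lower bounds $S_k(\epsilon)$ and $S_\ell(\epsilon)$ follow from Theorem 1(a).

For the exact value, fix $\rho>0$ with $\frac2\pi\arcsin(\rho^{k+1})<\epsilon$. Take $\mathcal G_d$ from Proposition 2 with $d^k\ll a_d\ll n$. Let $\hat p\in\mathcal G_d$ minimize

$$\langle p,T_\rho p\rangle-\frac2n\sum_i\hat e_i\,(T_\rho p)(x_i).$$

The expectation of this criterion is $\|T_{\sqrt\rho}(\theta-p)\|^2-\|T_{\sqrt\rho}\theta\|^2$. Its summands are uniformly sub-Gaussian and $\log|\mathcal G_d|\ll n$. So its largest deviation over $\mathcal G_d$ tends to zero in probability, uniformly in $P$.

Run Algorithm 1 with $h=\sqrt\rho$, $p=\hat p$ and $\eta=d^{-1/2}$. We have $\operatorname{Var}(e)=1-(\mathbb E\theta)^2\ge7/16$. Lemma 1 and Proposition 2 give

$$\Phi_P(\hat K)\le\tfrac2\pi\arcsin(\rho^{k+1})+o(1)<\epsilon$$

with probability $1-o(1)$, uniformly in $P$. The retention is at least $\rho-o(1)$. Let $\rho$ increase to $\sin(\pi\epsilon/2)^{1/(k+1)}$.

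**Converse.** For $\lambda\in[0,1]$, take

$$G=\sqrt\lambda\,G_{k+1}+\sqrt{1-\lambda}\,G_{k+2},\qquad e=\operatorname{sign}G(x).$$

Let $C$ be the covariance kernel of $G$. By Lemma 3(i), the population mean of $e$ tends to zero in $L^2$. So the attribute is admissible with probability $1-o(1)$.

Since $n\ll d^{k+1}$, Lemma 3(iii) gives a copy $\tilde G$, independent of $\hat K$, with $\mathbb E\|G-\tilde G\|^2\to0$. As $G(x)$ is standard normal, the signs of $G(x)$ and $\tilde G(x)$ differ with probability $o(1)$. The signs of two standard normal variables with correlation $c$ have correlation $\frac2\pi\arcsin c$. Therefore

$$\epsilon+o(1)\ge\mathbb E\,Q_{\hat K}(\operatorname{sign}\tilde G)=\tfrac2\pi\,\mathbb E\arcsin C(x,x')-o(1). \tag{16}$$

If $k$ is odd, take $\lambda=1$. Then $C(x,x')=t^{k+1}+o(1)$ uniformly, and $t\mapsto\arcsin(t^{k+1})$ is convex on $[-1,1]$. Jensen's inequality and (6) yield

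$$\tfrac2\pi\arcsin\big((\mathbb E\,r(\hat K))^{k+1}\big)\le\epsilon+o(1).$$

The worst admissible attribute does no better than this average, up to $o(1)$. This proves the exact formula.

For general $k$, the power series of $\arcsin$ has nonnegative coefficients. So $\arcsin C-C$ is a positive semidefinite kernel, and its expectation at $(x,x')$ is nonnegative. Thus (16) gives

$$\lambda\,\mathbb E\tau_{k+1}(\hat K)+(1-\lambda)\,\mathbb E\tau_{k+2}(\hat K)\le\pi\epsilon/2+o(1).$$

If $S_k(\pi\epsilon/2)=1$ there is nothing to prove. Otherwise fix $r\in(S_k(\pi\epsilon/2),1]$ and choose $\lambda$ from (10) with $\epsilon'=\pi\epsilon/2$. Take the gain in (7) and scale it by $1-o(1)$. Then (6) and (10) give $\mathrm{Worst}\le r$.

Finally, let $n^2\ll d^{\ell+1}$. The same argument with $e=\operatorname{sign}G_J(x)$ gives $\mathbb E\tau_J(\hat K)\le\pi\epsilon/2+o(1)$ for $J=\ell+1,\ell+2$. Lemma 3(ii) transfers both bounds to the fair coin $e=\operatorname{sign}\xi$. Now (6), (7) and (3) give $\mathrm{Indep}\le S_\ell(\pi\epsilon/2)$. ∎

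## F Proof of Theorem 3: Robust program for any finite alphabet

Discard feature values of probability zero. We identify kernels with operators on $L^2$, so that $\|C\|$ is the Hilbert–Schmidt norm.

### F.1 The certificate

Write $U=U_n(K)$ and $K_0f=\mathbb E[f\mid u]-\mathbb Ef$. By homogeneity, every $C\succeq0$ satisfies

$$Q_K(C)\le U\max_xC(x,x)+nU\|C\|=\max_{\lambda,A}\Big\{U\sum_x\lambda(x)C(x,x)+\langle A,C\rangle\Big\}.$$

Here $\lambda$ ranges over probability vectors, and $A$ over symmetric kernels with $\|A\|\le nU$. Apply the minimax theorem with $C$ restricted to trace one. It gives a single pair $(\lambda,A)$ with

$$\|K_0f\|^2\le U\sum_x\lambda(x)f(x)^2+\langle f,Af\rangle\quad\text{for all }f.$$

Replace $A$ by its positive part. The map $(\sqrt{U\lambda}\,f,A^{1/2}f)\mapsto K_0f$ is then a well-defined contraction on a subspace of $\ell^2\oplus L^2$. Extending it gives contractions $V_1,V_2$ with

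$$K_0f=V_1(\sqrt{U\lambda}\,f)+V_2A^{1/2}f.$$

Put $B=A^{1/2}V_2^*V_2A^{1/2}$ and $b=\langle\theta,B\theta\rangle$. Then $0\preceq B\preceq A$, so $\|B\|\le nU$. Since $|\theta|\le1$,

$$\big|\sqrt{Q_K(\theta)}-\sqrt b\big|\le\sqrt U.$$

The statistic $\hat b=\frac1{n(n-1)}\sum_{i\ne j}e_ie_jB(x_i,x_j)$ has mean $b$, and

$$\operatorname{Var}(\hat b)\le\frac{4\|B\theta\|^2}n+\frac{2\|B\|^2}{n(n-1)}\le4U(b+U).$$

With probability at least $3/4$, we have $|\hat b-b|\le4\sqrt{U(b+U)}$. Treating $b\ge U$ and $b<U$ separately, this implies $|(\hat b_+)^{1/2}-\sqrt b|\le6\sqrt U$.

Let $\hat s$ be a median of $(\hat b_+)^{1/2}$ over $\lceil8\log(1/\delta)\rceil$ independent batches. By Hoeffding's inequality,

$$\big|\hat s-\sqrt{Q_K(\theta)}\big|\le7\sqrt U$$

with probability at least $1-\delta$. Return $K$ if $\hat s+7\sqrt U\le\sqrt{7\epsilon/16}$, and return the constant encoder otherwise. This rule is $(\epsilon,\delta)$-fair because $\operatorname{Var}(e)\ge7/16$.

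Suppose that $\Phi_P(K)+U\le\epsilon/500$. On the same event,

$$(\hat s+7\sqrt U)^2\le\big(\sqrt{Q_K(\theta)}+14\sqrt U\big)^2\le197\big(Q_K(\theta)+U\big)\le7\epsilon/16,$$

so $K$ is returned. This proves (a).

### F.2 The lower bound

**Two models.** Fix a kernel $C$ that is feasible in (4), and let $G$ be a centered Gaussian function with covariance $C$. Give each individual a latent variable

$$z=\xi\quad\text{in model }0,\qquad z=G(x)/\sqrt2+\sqrt{1-C(x,x)/2}\;\xi\quad\text{in model }1.$$

With probability $1/4$, set $e=\operatorname{sign}z$. Otherwise draw $e\in\{\pm1\}$ with mean $\frac43\mathbb E_{P^\circ}[e\mid x,y]$.

Model $0$ is $P^\circ$, whose regression function we call $\theta^\circ$. In model $1$,

$$\theta(x)=\theta^\circ(x)+\tfrac14\psi_x(G(x)),\qquad\psi_x(a)=\mathbb E\operatorname{sign}\Big(a/\sqrt2+\sqrt{1-C(x,x)/2}\;\xi\Big).$$

Every realization has $|\theta|\le3/4$, so it is admissible. The function $\psi_x$ is odd and 1-Lipschitz. Since $z$ is standard normal for each fixed $x$, we have $\mathbb E\psi_x'(G(x))=1/\sqrt\pi$.

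Write $G=\sum_bg_bf_b$ with independent standard normal $g_b$. Gaussian integration by parts gives $\mathbb E[g_b\psi(G)]=f_b/\sqrt\pi$. By symmetry and Bessel's inequality, every fixed encoder satisfies

$$\mathbb E\,Q_K(\theta)\ge Q_K(\theta^\circ)+\frac{Q_K(C)}{16\pi}. \tag{17}$$

**The sample reveals little.** Given the features, $(z_1,\dots,z_n)$ has covariance $I+\Gamma\succeq\frac12I$ in model $1$. The matrix $\Gamma$ has zero diagonal and off-diagonal entries $C(x_i,x_j)/2$, so $\mathbb E\|\Gamma\|_F^2\le1/4$. By (9) and Pinsker's inequality, the two laws of the data are within $1/4$ in total variation.

Let $\bar G$ be the conditional mean of $G$ given $(x_i,z_i)_{i\le n}$, and put $c_x=(C(x,x_i))_i$. Given the features, $\bar G(x)$ has variance $\frac12c_x^\top(I+\Gamma)^{-1}c_x\le|c_x|^2$. Thus $\mathbb E\|\bar G\|^2\le n\|C\|^2\le1/n$.

Replace the component $\bar G$ of $G$ by a copy that is conditionally independent given the features. The result $\tilde G$ has the law of $G$, is independent of the data, and satisfies $\mathbb E\|G-\tilde G\|^2\le2/n$. The corresponding $\tilde\theta$ has $\mathbb E\|\theta-\tilde\theta\|^2\le1/(8n)$.

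Put $\epsilon'=\epsilon+\delta+1/n$. Fairness gives $\mathbb E_1Q_{\hat K}(\theta)\le\epsilon+\delta$, and hence $\mathbb E_1Q_{\hat K}(\tilde\theta)\le2\epsilon'$. Apply (17) to $\tilde\theta$, and use $\Phi_{P^\circ}(K)\le\frac43Q_K(\theta^\circ)$. We obtain

$$\mathbb E_1\big[\Phi_{P^\circ}(\hat K)+Q_{\hat K}(C)\big]\le32\pi\epsilon'.$$

**One encoder for all kernels.** The common part of the two data laws has mass at least $3/4$. Define an encoder that draws data from this part after normalization, runs the learner, and publishes the data and coins together with the resulting representation. The quantities $\Delta$, $\Phi_{P^\circ}$ and $Q$ all average under such published mixtures. So this encoder $K$ satisfies

$$\Delta(K)\le\tfrac43\,\mathbb E_{P^\circ}\Delta(\hat K),\qquad\Phi_{P^\circ}(K)+Q_K(C)\le135\epsilon'.$$

The quadratic forms $Q_K$ of encoders that obey the first inequality form a convex set. The feasible set of (4) is compact and convex, and $\Phi_{P^\circ}(K)+Q_K(C)$ is affine in each of $Q_K$ and $C$. By the minimax theorem, a single encoder obeys the first inequality and has $\Phi_{P^\circ}(K)+U_n(K)\le150\epsilon'$. This proves (b). ∎
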